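\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\Succ}{\mathrm{succ}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\qinit}{q_{\mathrm{init}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\opi}{\overline\pi}
\newcommand{\oh}{\overline h}

\title{A Short Proof that Robust Shielding is Sound and Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
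\maketitle

\begin{abstract}
A shield restricts the choices of a reinforcement learning agent so that a safety specification is met. Hamel-De le Court, Badings, Abate, Belardinelli, and Fabiano constructed a shield for robust Markov decision processes and proved that it is realizable, sound, and approximately optimal. We give a short, self-contained proof of this result, with the same constants. Its main step compares two value iterations, using that a minimum is at most an average. The proof needs no infinite-horizon dynamic programming principle, measurable selection, optional stopping, coupling, or distance between path laws. Both optimality bounds follow from one inequality between measures. An example shows that the undiscounted bound is attained.
\end{abstract}

\section{Introduction}

An agent trained by \emph{reinforcement learning}~\cite{SB} improves by trying out actions in a \emph{Markov decision process} (MDP), and some of these trials may do harm. A \emph{shield}~\cite{Alshiekh} limits the agent's choices so that a safety requirement holds whatever the agent learns. When transition probabilities are estimated from data, a natural model is the \emph{robust MDP} (RMDP)~\cite{Iyengar,NG}, in which an adversary picks each transition distribution from a given set.

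Hamel-De le Court et al.~\cite{Source} recently gave a shield for RMDPs. It keeps a \emph{violation budget}, which the agent may spread over the possible next states as long as its worst-case expectation does not grow. Their main result~\cite[Theorems 1 and 2]{Source} says that the shield never leaves the agent without a move, that it admits only safe policies, and that it loses at most an explicit amount of return compared with any safe policy.

Although the shield is defined by one inequality, the proof in~\cite[App.~B]{Source} passes through seven lemmas and an intermediate completeness theorem. Its central object is the worst-case probability that a given policy ever violates the specification after a given history. Two facts about this value are used there without proof: it satisfies a dynamic programming inequality, and it dominates the least fixed point of the Bellman operator.

\paragraph{Contributions: an elementary proof.}
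We prove both theorems from the definitions. Table~\ref{tab:comparison} compares the two proofs. The main changes are the following.
\begin{enumerate}
\item We run the value iteration for the least fixed point a second time, with the minimum over actions replaced by the average under the given policy. The limit has both properties above by construction. The safety of the policy is used only at finite horizons.
\item We turn this limit into a shielded policy by one rule: follow the given policy with the largest probability that the budget allows. The resulting path law dominates a multiple of the original one, which bounds discounted and undiscounted returns at once.
\end{enumerate}
We keep three ideas of~\cite{Source}: the expected budget does not increase; an error in the value function can be absorbed by shifting and truncating the budgets; and this shift can be paid for by mixing in a fallback move.

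\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite{Source} & This paper\\
\midrule
Projection & recursive regular conditional distributions & a ratio of two weights\\
Realizability & non-blocking shields, measurable selection & one explicit move\\
Soundness & optional stopping & expectations at fixed times\\
Budgets & infinite-horizon robust dynamic programming & minimum $\le$ average\\
Compliance & a policy defined by three cases & one rule\\
Returns & couplings, total variation, Wasserstein distance & inequality~\eqref{eq:domination}\\
\bottomrule
\end{tabular}
\caption{The tools used at each step.}
\label{tab:comparison}
\end{table}

\paragraph{Related work.}
The proof in~\cite{Source} is the only one of these theorems that we know. Its closest precursor is the budget shield for known finite MDPs~\cite{HBG}, which has no adversary and states optimality as a limit. Heck et al.~\cite{Heck} show that a shield seeing only the history and the proposed action distributions cannot, in general, be safe and also admit every safe policy. The shield studied here avoids this obstacle because the agent announces its future budgets. Other shields for learned interval MDPs appear in~\cite{Galesloot,Brorholt}. Baier et al.~\cite{Baier} study state-based safety certificates in stochastic games and show them complete for memoryless strategies.

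Carrying a constraint as an extra state variable is an older idea in stochastic control; see Bouchard, Elie, and Touzi~\cite{BET}, and Chow and Pavone~\cite{CP} for nested risk constraints. Our tools are also classical. We use value iteration for reachability~\cite{BK} in its robust form~\cite{Iyengar,NG}, and the realization weights behind Kuhn's theorem~\cite{Kuhn,vS}. We prove what we need about both.

\paragraph{Overview.}
Sect.~\ref{sec:prelim} fixes the model. Sect.~\ref{sec:shield} recalls the shield, states the theorems, and explains the argument. Sect.~\ref{sec:tight} gives two examples on the limits of the optimality guarantee. The complete proofs are in Apps.~\ref{app:prelim} and~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We write $\Delta(E)$ for the set of probability measures on $E$. An \emph{RMDP} $\M=\langle S,A,\cP,\sinit,AP,L\rangle$ has a standard Borel state space $S$, an initial state $\sinit$, and a labeling $L\colon S\to2^{AP}$ with $AP$ finite. Each state $s$ enables a nonempty subset $A(s)$ of a finite set of actions. Each $a\in A(s)$ has a reward $R(s,a)$ and a nonempty set $\cP(s,a)\subseteq\Delta(S)$, which need not be closed or convex.

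A \emph{history} of length $t$ is a word $h=s_0a_0\cdots a_{t-1}s_t$ with $s_0=\sinit$ and $a_i\in A(s_i)$. We write $A(h)=A(s_t)$ and $\cP(h,a)=\cP(s_t,a)$. A \emph{path} is an infinite such word, and $h_t$ denotes its prefix of length $t$. A \emph{policy} chooses $\pi(\cdot\mid h)\in\Delta(A(h))$, and an \emph{adversary} chooses $\theta(h,a)\in\cP(h,a)$. Policies, adversaries, $L$, and $R$ are Borel. We assume that an adversary exists, as the theorems are otherwise vacuous. A pair $(\theta,\pi)$ induces a law $\prob_{\theta,\pi}$ on paths. The expectation of the \emph{return} $\sum_t\gamma^tR(s_t,a_t)$ under this law is $J^\gamma_\theta(\pi)$.

\paragraph{Safety specifications.}
Fix a safety formula $\varphi$ of linear temporal logic and a threshold $p\in[0,1]$. Let $\mathcal A=\langle Q,2^{AP},\qinit,\delta,F\rangle$ be a deterministic finite automaton accepting exactly the bad prefixes of $\varphi$~\cite{KV}. A history $h$ is \emph{bad} if $\mathcal A$ accepts $L(h)=L(s_0)\cdots L(s_t)$. By definition of safety, extensions of bad histories are bad, and a path violates $\varphi$ iff it has a bad prefix. A policy is \emph{safe} if, under every adversary, it violates $\varphi$ with probability at most $p$.

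\paragraph{Safety abstractions.}
Fix a Borel map $\alpha$ from $S$ onto a \textbf{finite} set $\Xi$ such that $L(s)$, $A(s)$, and the sets $\{\mu\circ\alpha^{-1}:\mu\in\cP(s,a)\}$ depend on $s$ only through $\xi=\alpha(s)$. We denote them by $L_\alpha(\xi)$, $A_\alpha(\xi)$, and $\cP_\alpha(\xi,a)$. They form the \emph{quotient} $\M/\alpha$.

Let $\Succ(h,a)$ be the set of states $s'$ with $\mu(\{s'\})>0$ for some $\mu\in\cP(h,a)$. A history or path is \emph{possible} if $s_{i+1}\in\Succ(h_i,a_i)$ at each step. We write $\cH$ for the tree of possible histories.

\begin{definition}[Conditional determinism]
\label{def:cd}
$\M$ is \emph{conditionally deterministic} if the abstract history determines the concrete one, in the following sense. For all $h\in\cH$ and $a\in A(h)$,
\begin{enumerate}
\item[(D1)] $\alpha$ is injective on $\Succ(h,a)$, and
\item[(D2)] every $\mu\in\cP(h,a)$ is concentrated on $\Succ(h,a)$.
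\end{enumerate}
\end{definition}

In this case $\cH$ is finitely branching, and every run stays in $\cH$ almost surely.

\begin{remark}
This spells out the assumption of~\cite{Source}. Condition (D1) says that an abstract history has at most one concrete history of positive probability. Condition (D2) says that a reachable abstract history does have one, and it is automatic for countable $S$. The proof in~\cite{Source} uses (D2) when it evaluates its map $\chi$. Example~\ref{ex:atoms} shows that the assumption has to be read as including it.
\end{remark}

\section{Budget Shields for Robust MDPs}
\label{sec:shield}

We recall the shield of~\cite{Source} in Sect.~\ref{sec:def}, state its guarantees in Sect.~\ref{sec:results}, and outline our proof in Sect.~\ref{sec:idea}.

\subsection{A Shield on the Safety Abstraction}
\label{sec:def}

Let $X=\Xi\times Q$ and $U=\Xi\times F$. For a history $h$ ending in $s$, put $x_h=(\alpha(s),\delta^*(\qinit,L(h)))$, so that $h$ is bad iff $x_h\in U$. Write $\xinit=x_{\sinit}$.\footnote{The product in~\cite{Source} reads a label upon entering a state, so its initial automaton state must be understood as the one reached after $L(\sinit)$. We make this first step explicit.} For $x=(\xi,q)$, let $A(x)=A_\alpha(\xi)$. The \emph{cost} of an action $a\in A(x)$ with a vector $v\in[0,1]^X$ is
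\[
c(x,a,v)=\sup_{\nu\in\cP_\alpha(\xi,a)}\E_{\xi'\sim\nu}\bigl[v\bigl(\xi',\delta(q,L_\alpha(\xi'))\bigr)\bigr].
\]
It is monotone and $1$-Lipschitz in $v$ for the maximum norm. By definition of the quotient,
\begin{equation}
\label{eq:cost}
c(x_h,a,v)=\sup_{\mu\in\cP(h,a)}\E_{s'\sim\mu}\bigl[v(x_{has'})\bigr].
\end{equation}

\begin{definition}[Inductive value function]
The \emph{robust Bellman operator} on $[0,1]^X$ is given by $\cB v(x)=1$ for $x\in U$, and $\cB v(x)=\min_{a\in A(x)}c(x,a,v)$ otherwise. A function $\beta\in[0,1]^X$ is \emph{inductive} if $\cB\beta\le\beta$.
\end{definition}

Since $\cB$ is monotone and continuous and $\mathbf 1_U\le\cB\mathbf 1_U$, the iterates $b_n=\cB^n\mathbf 1_U$ increase to a fixed point $\beta^\infty$. It is the least one, because every fixed point dominates $\mathbf 1_U$ and hence every $b_n$. From now on, fix an inductive $\beta$ with $\beta(\xinit)\le p$, and let $\cV_\beta=\{v\in[0,1]^X:v\ge\beta\}$.

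\begin{definition}[Shield]
Under the shield $\mathfrak S=\mathfrak S(\M/\alpha,\mathcal A,\beta)$, the agent plays \emph{moves} $(a_t,v_t)\in A(h_t)\times\cV_\beta$. The shield tracks $x_t=x_{h_t}$ and the \emph{budget}
\[
y_0=p,\qquad y_{t+1}=v_t(x_{t+1}).
\]
At $(x,y)$, it allows the distributions over moves in
\[
\Gamma(x,y)=\bigl\{\rho\in\Delta(A(x)\times\cV_\beta):\E_{(a,v)\sim\rho}[c(x,a,v)]\le y\bigr\}.
\]
\end{definition}

Intuitively, $v_t$ announces the next budget for every outcome of $a_t$. Since $A(x_h)=A(h)$, the shield \emph{acts on} $(\M,\alpha)$ in the sense of~\cite{Source}.

\subsection{Soundness and Optimality Guarantees}
\label{sec:results}

A \emph{product history} $\oh_t$ consists of $h_t$ and $v_0,\dots,v_{t-1}$; it determines all budgets so far. A \emph{product policy} $\opi$ draws the next move from $\opi(\cdot\mid\oh_t)$. A \emph{product adversary} picks the law of $s_{t+1}$ from $\cP(h_t,a_t)$ and may also read $v_0,\dots,v_t$. Both are Borel. The adversaries of $\M$ are the product adversaries that ignore these vectors.

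We call $\opi$ \emph{compliant up to time $n$} under a product adversary if, almost surely, $\opi(\cdot\mid\oh_t)\in\Gamma(x_t,y_t)$ for all $t<n$. If no time is named, we mean all times. If no adversary is named, we mean all adversaries of $\M$. The \emph{projection} $\opi^\downarrow$ is the policy of $\M$ given by the conditional law of $a_t$ given $h_t$. Lemma~\ref{lem:projection} shows that one such policy serves for all adversaries of $\M$.

\begin{definition}[Shield guarantees]
The shield is
\begin{enumerate}
\item \emph{realizable} if, whenever $\opi$ is compliant up to time $n$ under a product adversary $\overline\theta$, some product policy that agrees with $\opi$ before time $n$ is compliant under every product adversary that agrees with $\overline\theta$ before time $n$;
\item \emph{sound} if $\opi^\downarrow$ is safe for every compliant $\opi$;
\item \emph{$(e,\gamma)$-optimal} if, for every safe $\pi$, there is a compliant $\opi$ such that $J_\theta^\gamma(\opi^\downarrow)\ge J_\theta^\gamma(\pi)-e$ for all adversaries $\theta$ of $\M$.
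\end{enumerate}
\end{definition}

The next two statements are Theorems 1 and 2 of~\cite{Source}, with inequality~\eqref{eq:domination} added to the second.

\begin{theorem}[Realizability and soundness]
\label{thm:sound}
The shield $\mathfrak S$ is realizable and sound.
\end{theorem}

\begin{theorem}[Approximate optimality]
\label{thm:optimal}
Suppose that $\M$ is conditionally deterministic and $\beta(\xinit)<p$. Put
\[
d=\|\beta-\beta^\infty\|_\infty,\qquad \epsilon=\frac{d}{d+p-\beta(\xinit)}.
\]
For every safe policy $\pi$ there is a compliant $\opi$ such that, as measures on paths,
\begin{equation}
\label{eq:domination}
\prob_{\theta,\opi^\downarrow}\ \ge\ (1-\epsilon)\,\prob_{\theta,\pi}
\qquad\text{for all adversaries $\theta$ of $\M$.}
\end{equation}
Consequently:
\begin{enumerate}
\item if the undiscounted return exists and lies in $[-B,B]$ on every possible path, then $\mathfrak S$ is $(2B\epsilon,1)$-optimal;
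\item if $0<\gamma<1$ and $|R|\le Z$, then $\mathfrak S$ is $\bigl(\frac{2Z\epsilon}{1-\gamma},\gamma\bigr)$-optimal.
\end{enumerate}
For $\beta=\beta^\infty$, these claims hold with $\epsilon=0$, even when $\beta(\xinit)=p$.
\end{theorem}

\subsection{Budgets via Value Iteration}
\label{sec:idea}

The budget never drops below $\beta$, and inductiveness gives a fallback move that costs at most $\beta$. So a move is always available. The budget is $1$ after a violation and has mean at most $p$ under a compliant policy. This gives Theorem~\ref{thm:sound}.

For Theorem~\ref{thm:optimal}, we need budgets that let the agent follow a safe policy $\pi$. We repeat the iteration $b_n$ on the tree $\cH$, averaging over $\pi$ where $\cB$ minimizes. The new iterates dominate $b_n$. At the root they are at most $p$, because a greedy adversary nearly attains them in $n$ steps. Their limit $V$ is a fixed point, so a budget of $V$ pays for one step of $\pi$ with next budget $V$. Raising $V$ by $d$ lifts it above $\beta$, and an initial budget of $p$ pays for this with probability at least $1-\epsilon$.

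\begin{remark}
The proof of Theorem~\ref{thm:sound} uses only the direction ``$\ge$'' of~\eqref{eq:cost}. It thus applies unchanged when the shield is built from sets containing $\cP_\alpha(\xi,a)$, which gives soundness for learned RMDPs~\cite[Theorem 3]{Source}. We do not revisit the estimation-error bounds for that application~\cite[Theorem 4]{Source}.
\end{remark}

\section{Limits of the Optimality Guarantee}
\label{sec:tight}

Both examples are MDPs with two absorbing states, $\mathsf{good}$ and $\mathsf{bad}$. The formula is $\mathbf G\neg\mathsf{bad}$, with its two-state automaton. Unspecified rewards are zero.

\begin{example}[The bound $2B\epsilon$ is attained]
Let $0\le r<p$ and $0\le d\le1-p$, and let $\alpha$ be the identity. In $\sinit$, action $a$ earns $B>0$ and leads to $s_a$, while action $a'$ earns $-B$ and leads to $s_{a'}$. These states move to $\mathsf{bad}$ with probabilities $p$ and $r$, respectively, and otherwise to $\mathsf{good}$. Obtain $\beta$ from $\beta^\infty$ by raising the value at $(s_a,\qinit)$ from $p$ to $p+d$. Then $\beta$ is inductive and $\beta(\xinit)=r$.

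Playing $a$ is safe and earns $B$. A compliant policy that plays $a$ with probability $\lambda$ satisfies $\lambda(p+d)+(1-\lambda)r\le p$, that is, $\lambda\le1-\epsilon$. It therefore earns at most $B-2B\epsilon$.
\end{example}

\begin{example}[Condition (D2) is needed]
\label{ex:atoms}
Let $p=1/2$ and $\beta=\beta^\infty$. From $\sinit$, the MDP moves to a uniformly random state $z\in[0,1]$, and $\alpha$ merges all these states. In $z$, action $a$ leads to $\mathsf{bad}$ and earns $1$ if $z\le1/2$, while action $a'$ leads to $\mathsf{good}$. Here (D1) holds vacuously, $\beta(\xinit)=0$, and $\epsilon=0$.

Playing $a$ exactly when $z\le1/2$ is safe and has expected return $\gamma/2$. Under a compliant policy, $y_1$ is independent of $z$ and has mean at most $1/2$, and $a$ is played with conditional probability at most $y_1$. The expected return is thus at most $\gamma/4$.
\end{example}

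\section{Conclusion}

We gave an elementary proof that the RMDP shield of~\cite{Source} is realizable, sound, and approximately optimal. The budgets needed to follow a safe policy come from the shield's own value iteration, with an average in place of the minimum. The loss in return is then bounded by one inequality between path laws, whose constant cannot be improved in general.

\appendix

\section{Projected Policies}
\label{app:prelim}

This appendix checks that the projection used in the theorem statements is well defined.

\begin{lemma}[Projection]
\label{lem:projection}
For every product policy $\opi$ there is a policy $\opi^\downarrow$ of $\M$ such that, under $\opi$ and any adversary $\theta$ of $\M$, the path $s_0a_0s_1\cdots$ has law $\prob_{\theta,\opi^\downarrow}$. In particular, $\opi^\downarrow(\cdot\mid h_t)$ is the conditional law of $a_t$ given $h_t$.
\end{lemma}

\begin{proof}
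For $h=s_0a_0\cdots s_t$, let
\[
w(h)=\int\prod_{i<t}\opi\bigl(\{a_i\}\times dv_i\mid\oh_i\bigr)
\]
be the probability that $\opi$ outputs the actions of $h$ when fed the states of $h$. This is Borel, and $w(\sinit)=1$. The value $w(has')$ does not depend on $s'$. Writing it as $w(ha)$, we have $\sum_aw(ha)=w(h)$. Put $\opi^\downarrow(a\mid h)=w(ha)/w(h)$, or the uniform distribution if $w(h)=0$. Then $w(h)=\prod_{i<t}\opi^\downarrow(a_i\mid h_i)$.

Since $\theta$ ignores the vectors $v_i$, we may integrate them out first, by Tonelli's theorem. For each action sequence, the law of $h_t$ under $\opi$ is then $w(h_t)\prod_{i<t}\theta(h_i,a_i)(ds_{i+1})$. This is also its law under $\opi^\downarrow$.
\end{proof}

\section{Proofs of Soundness and Optimality}
\label{app:proofs}

\subsection{Realizability and Soundness}

For each $x\in X$, fix an action $a_x\in A(x)$ with $c(x,a_x,\beta)\le\beta(x)$. Outside $U$, one exists because $\beta$ is inductive. On $U$, any action will do, because $\beta=1$ there. We call the Dirac distribution $\sigma_x$ on the move $(a_x,\beta)$ the \emph{fallback}. Since $p\ge\beta(\xinit)$ and every announced vector dominates $\beta$, every product history satisfies
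\begin{equation}
\label{eq:invariant}
y_t\ge\beta(x_t),\qquad\text{and hence}\qquad\sigma_{x_t}\in\Gamma(x_t,y_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
For realizability, play the fallback from time $n$ on. By~\eqref{eq:invariant}, it is always allowed.

For soundness, fix a compliant $\opi$ and an adversary of $\M$. By~\eqref{eq:cost} and compliance,
\[
\E[y_{t+1}]\le\E[c(x_t,a_t,v_t)]\le\E[y_t].
\]
If $h_t$ is bad, then $y_t=1$ by~\eqref{eq:invariant}. Hence $\Pr(h_t\text{ is bad})\le\E[y_t]\le p$ for all $t$. These events increase to the event that $\varphi$ is violated, so $\opi^\downarrow$ is safe by Lemma~\ref{lem:projection}.
\end{proof}

\subsection{Optimality}

Assume that $\M$ is conditionally deterministic, and fix a safe policy $\pi$. For $f\colon\cH\to\mathbb R$, define
\[
\cB_\pi f(h)=\sum_{a\in A(h)}\pi(a\mid h)\sup_{\mu\in\cP(h,a)}\E_{s'\sim\mu}\bigl[f(has')\bigr].
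\]
By Def.~\ref{def:cd}, this is a $1$-Lipschitz function of the values of $f$ at the finitely many children of $h$. The operator $\cB_\pi$ is monotone, fixes constants, and commutes with adding a constant.

\begin{lemma}[Budgets for a safe policy]
\label{lem:budget}
There is a function $V\colon\cH\to[0,1]$ such that $\cB_\pi V=V$, $V(h)\ge\beta^\infty(x_h)$ for all $h\in\cH$, and $V(\sinit)\le p$.
\end{lemma}

\begin{proof}
Let $V_0(h)=\mathbf 1_U(x_h)$ and $V_{n+1}=\cB_\pi V_n$. Children of bad histories are bad, so $V_0\le V_1$. Thus the $V_n$ increase to a fixed point $V\le1$ of $\cB_\pi$.

We show $V_n(h)\ge b_n(x_h)$ by induction on $n$. This is clear if $n=0$ or if $h$ is bad. For any other $h$, the induction hypothesis and~\eqref{eq:cost} give
\[
V_{n+1}(h)\ \ge\ \sum_a\pi(a\mid h)\,c(x_h,a,b_n)\ \ge\ \min_a c(x_h,a,b_n)\ =\ b_{n+1}(x_h).
\]
In the limit, $V(h)\ge\beta^\infty(x_h)$.

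Finally, fix $n$ and $\eta>0$. Take an adversary $\theta$ that, at each $h\in\cH$ of length $t<n$, attains the suprema in $\cB_\pi V_{n-t-1}(h)$ up to $\eta$. It is obtained by changing finitely many values of any adversary. Under $\prob_{\theta,\pi}$, we have $\E[V_{n-t}(h_t)]\le\E[V_{n-t-1}(h_{t+1})]+\eta$ for $t<n$. Therefore
\[
V_n(\sinit)\le\E[V_0(h_n)]+n\eta=\Pr(h_n\text{ is bad})+n\eta\le p+n\eta,
\]
because $\pi$ is safe. Let $\eta\to0$, and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Put $W=\min\{1,V+d\}$. By Lemma~\ref{lem:budget},
\[
\beta(x_h)\le W(h)\le1,\qquad
\cB_\pi W\le\min\{1,\cB_\pi V+d\}=W,\qquad
W(\sinit)\le p+d.
\]

\emph{The policy.} For $h\in\cH$ and $a\in A(h)$, define $v_{h,a}\in\cV_\beta$ by $v_{h,a}(x_{has'})=W(has')$ for $s'\in\Succ(h,a)$, with all other entries equal to $1$. This is unambiguous by (D1). Let $\rho_h$ draw $a$ from $\pi(\cdot\mid h)$ and play $(a,v_{h,a})$. By~\eqref{eq:cost} and (D2), its expected cost is $\cB_\pi W(h)\le W(h)$.

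At a history $h\in\cH$ with budget $y$, let $\opi$ play $\lambda\rho_h+(1-\lambda)\sigma_{x_h}$, where $\lambda$ is the largest number in $[0,1]$ with
\begin{equation}
\label{eq:rule}
\lambda W(h)+(1-\lambda)\beta(x_h)\le y.
\end{equation}
It exists, since $\lambda=0$ qualifies by~\eqref{eq:invariant}. Outside $\cH$, let $\opi$ play the fallback. This policy is Borel, as $\cH$ is countable and $\lambda$ is monotone in $y$. It is compliant under every product adversary, because the left side of~\eqref{eq:rule} bounds its expected cost.

\emph{The path law.} At time $0$ we have $\lambda\ge1-\epsilon$, since
\[
(1-\epsilon)(p+d)+\epsilon\,\beta(\xinit)=p.
\]
This identity also holds when $d=\epsilon=0$ and $\beta(\xinit)=p$. So the first move is drawn from $\rho_{\sinit}$ with probability at least $1-\epsilon$. Whenever a move is drawn from $\rho_{h_t}$, almost surely $h_{t+1}\in\cH$ and $y_{t+1}=W(h_{t+1})$, so $\lambda=1$ at the next step. Hence, given that the first move is drawn from $\rho_{\sinit}$, every action is drawn from $\pi$, and the path has law $\prob_{\theta,\pi}$. With Lemma~\ref{lem:projection}, this proves~\eqref{eq:domination}.

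\emph{The returns.} The two sides of~\eqref{eq:domination} differ by a nonnegative measure of mass $\epsilon$ on the possible paths. If the return lies in $[-C,C]$ on these paths, then
\[
J_\theta^\gamma(\opi^\downarrow)\ \ge\ (1-\epsilon)J_\theta^\gamma(\pi)-\epsilon C\ \ge\ J_\theta^\gamma(\pi)-2C\epsilon.
\]
Taking $C=B$ gives the first claim, and taking $C=Z/(1-\gamma)$ gives the second.
\end{proof}

\end{document}
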